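# On the Minimax Rate and Linear Speedup of Personalized Federated Q-Learning with Shared Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated reinforcement learning, $N$ agents in different environments learn one feature representation and keep their own weight vectors. Xiong et al. (2025) gave the rate $\tilde{\mathcal O}((NT)^{-2/3})$ after $T$ rounds for policy evaluation in this model, and left control open. We determine the minimax rate for control up to logarithmic factors. Our only structural assumption is that the optimal Q-functions, defined on $n$ state-action pairs, span a space of dimension at most $d$. Suppose each agent follows a Markovian trajectory on which every action has probability at least $1/\kappa$. Then the minimax mean squared error at discount factor $\gamma$ is

$$\tilde\Theta\left(\Big(\frac{d(n+N)}{NT}\Big)^{\alpha}\right),\qquad \alpha=\min\Big\{1,\frac{2\log(1/\gamma)}{\log\kappa}\Big\}.$$

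For fixed $d$ and comparable stationary distributions, a federated algorithm, PFedQ-Cal, attains this rate in polynomial time from the zero initialization. Its exponent is $1$ for policy evaluation, and also for control at every discount factor when the transition densities are bounded.

## 1 Introduction

Federated reinforcement learning (FedRL) pools the experience of several agents without pooling their trajectories. When the environments differ, each agent needs its own value function. Xiong et al. (2025) write the value function of agent $i$ as $\Phi\theta^i$, with a shared unknown representation $\Phi$ and a personal weight vector $\theta^i$. Their main theorem and its corollary bound the parameter error of a temporal difference (TD) method by $\tilde{\mathcal O}((NT)^{-2/3})$. That bound concerns policy evaluation and rests on a strong monotonicity inequality around a root that depends on the initialization.

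They ask whether the theory extends to Q-learning. The closest later result is the actor-critic analysis of Wang et al. (2026b). It assumes a shared subspace for the values of all policies in the class and reaches a stationary point of the return. Our first question is therefore:

> *If only the optimal Q-functions share a representation, can heterogeneous agents learn them with a linear speedup?*

Here the Bellman backup of a low-rank array can have full rank. The Bellman operator can also expand the mean squared error, so the usual exponent may be out of reach. This raises a second question:

> *What is the best possible rate, and can it be attained in polynomial time when the representation is unknown?*

**Table 1.** Guarantees with a shared representation. Logarithms and problem constants are omitted, and $K$ is the number of local steps per round.

| Method | Task | Error measured | Rate |
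|---|---|---|---|
| Xiong et al. (2025) | evaluation | parameters, near the initialization | $(NT)^{-2/3}$ |
| Wang et al. (2026a), $K=N$ | average-reward evaluation | subspace and weights | $N^{-1}T^{-1/2}+T^{-1}$ |
| Wang et al. (2026b), $K=N^2$ | control | critic and policy gradient | $(NT)^{-1/2}$ |
| **PFedQ-Cal** | evaluation; control with bounded densities | squared distance to $Q^*$ | $(n+N)/(NT)$ |
| **PFedQ-Cal** | control | squared distance to $Q^*$ | $((n+N)/(NT))^{\alpha}$, optimal |

Our contributions are as follows.

- **Linear speedup for control.** PFedQ-Cal converges globally at the rates in Table 1 (Theorem 4.6 and Corollary 4.7). It needs no Bellman completeness, action gap or diversity of the weights. Policy evaluation is the one-action case, where the exponent $2/3$ becomes $1$.
- **The minimax rate.** Theorem 4.9 gives a matching lower bound, valid even if the agents share all their data. Theorem 5.1 matches its dependence on $d$ with a computationally inefficient estimator, which also covers nonlinear representations.

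## 2 Problem Formulation

We write $[N]=\{1,\dots,N\}$, $\mathcal X=\mathcal S\times\mathcal A$ and $n=|\mathcal X|$. An *array* is a matrix $F\in\mathbb R^{\mathcal X\times[N]}$, whose column $F^i$ belongs to agent $i$.

### 2.1 Preliminaries: Federated Control

Agent $i$ faces a finite Markov decision process with kernel $P^i$ and discount factor $\gamma\in(0,1)$. Rewards may be random. They lie in $[0,1-\gamma]$ and have mean $r^i(x)$, so all values lie in $[0,1]$. The array $Q^*$ of optimal Q-functions is the fixed point of

$$(\mathcal TF)(x,i)=r^i(x)+\gamma\sum_{s'}P^i(s'|x)\max_aF((s',a),i).$$

Each agent follows one trajectory under a fixed behavior policy $\pi^i$, independently of the others. We write $\mu^i(s)$ and $\mu^i(x)$ for its stationary state and state-action distributions, and set $\bar\mu=\frac1N\sum_i\mu^i$. Define

$$\langle F,F'\rangle=\frac1N\sum_{i,x}\mu^i(x)F(x,i)F'(x,i),\qquad \|F\|_p^p=\frac1N\sum_{i,x}\mu^i(x)|F(x,i)|^p .$$

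Replacing each $\mu^i$ by a weight function $w>0$ defines $\|F\|_{p,w}$.

In round $t$, agent $i$ takes $K$ steps and keeps the last transition $(x_t^i,r_t^i,s_t'^i)$. Evaluating $\pi^i$ is the one-action case, obtained by absorbing $\pi^i$ into the environment.

### 2.2 Personalized Control with Shared Representations

**Assumption 2.1.** $\operatorname{rank}Q^*\le d$, where $1\le d\le\min\{n,N\}$.

The goal is to output $\hat Q=\hat\Phi\hat\Theta$ with small mean squared error $\|\hat Q-Q^*\|_2^2$. Here $\hat\Phi\in\mathbb R^{n\times d}$ is shared, and column $i$ of $\hat\Theta\in\mathbb R^{d\times N}$ is personal. With one action, this is the objective of Xiong et al. (2025).

**Remark 2.2.** Assumption 2.1 is essentially implicit in that paper. Its equilibrium makes each agent's expected feature gradient vanish. Row $s$ of this gradient is $\mu^i(s)(\theta^i)^\top$ times the Bellman error at $s$. Hence $\Phi\theta^i$ is the exact value function whenever $\theta^i\ne0$.

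## 3 The PFedQ-Cal Algorithm

The parameters $p\ge2$, $H$, $u$, $\Lambda$ and $\chi$ are specified in Section 4. Put

$$\epsilon=\frac{n+N}{NT},\quad \eta=\frac1H,\quad J=\Big\lfloor\frac{T}{6uH}\Big\rfloor,\quad \lambda=\frac1{\sqrt{3(n+N)T}},\quad \psi(z)=\operatorname{sgn}(z)\min\{|z|,1\}^{p-1}.$$

The server maintains a target array $Z$ with entries in $[0,1]$, a low-rank array $B=\Phi\Theta$, and an error scale $\delta$.

**Step 1: Weight estimation.** Let $\nu(x)$ count the kept transitions that start at $x$ in the first $\lceil T/2\rceil$ rounds, over all agents. Set

$$w(x)=\frac{2\chi(\nu(x)+3u)}{N\lceil T/2\rceil},\qquad W=\operatorname{diag}(w).$$

**Step 2: Calibrated backup.** The routine $\mathrm{Backup}(Z,B,\delta)$ uses the grid

$$\mathcal V=\{\pm\delta((1+\eta)^j-1):0\le j\le\lceil2uH\rceil\}.$$

Let $(h_v)_{v\in\mathcal V}$ be the hat functions of linear interpolation on $\mathcal V$, extended as constants beyond its ends. Thus $h_v\ge0$ and $\sum_vh_v=1$.

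The routine builds matrices $G_t$ with rows indexed by $x$ and columns indexed by $(i,v)\in[N]\times\mathcal V$. Write $\bar G_t=\begin{pmatrix}0&G_t\\G_t^\top&0\end{pmatrix}$ and $R=uH^{2d+2p}\sqrt{N\delta^p}$. In each of $J$ fresh rounds $t=1,\dots,J$:

1. The server computes
$$X_t=\frac{\exp(\lambda\sum_{t'<t}\bar G_{t'})}{\operatorname{tr}\exp(\lambda\sum_{t'<t}\bar G_{t'})},\qquad M_t=2R\,W^{-1/2}X_t^{12},$$
where $X_t^{12}$ is the upper right block.
2. For each $(x,i)$, it forms the continuous piecewise linear function
$$f(z)=\sum_vh_v(z-B(x,i))\big[\psi(v)+M_t(x,(i,v))\big].$$
It sets $Q_t(x,i)=0$ if $f(0)\ge0$. Otherwise it sets $Q_t(x,i)=1$ if $f(1)\le0$. In the remaining case it takes a root of $f$ in $[0,1]$.
3. Agent $i$ receives $Q_t^i$ and $Z^i$. It uploads $x_t^i$ and the TD error
$$e_t^i=Q_t(x_t^i,i)-r_t^i-\gamma\max_aZ((s_t'^i,a),i)\in[-1,1].$$
4. The server sets
$$G_t(x,(i,v))=\mathbf 1\{x_t^i=x\}\,h_v\big(Q_t(x,i)-B(x,i)\big)\,e_t^i/\sqrt{w(x)}.$$

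The routine returns $\frac1J\sum_tQ_t$.

**Step 3: Representation and weight update.** The routine $\mathrm{Fit}(Z)$ tries every set of $d$ columns of $Z$ as $\Phi$. For each $i$, it minimizes the $w$-weighted $\ell_p$ norm of $\Phi\theta^i-Z^i$ to within a factor $2$. It returns the product with the smallest $\|\Phi\Theta-Z\|_{p,w}$.

> **Algorithm 1: PFedQ-Cal**
>
> 1. Set $Z=B=0$ and $\delta=2\chi$. If $\Lambda\epsilon\ge1$, output $0$.
> 2. Compute $w$.
> 3. While $\delta^p\ge\Lambda\epsilon$, run one *stage*: apply $Z\leftarrow\mathrm{Backup}(Z,B,\delta)$ a total of $H$ times, then set $B\leftarrow\mathrm{Fit}(Z)$ and $\delta\leftarrow\delta/2$.
> 4. Output $\hat Q=B=\hat\Phi\hat\Theta$.

## 4 Convergence Analysis with Linear Representation

**Assumption 4.1.** $\pi^i(a|s)\ge1/\kappa$ for all $i,s,a$.

**Assumption 4.2.** Each state chain is irreducible and aperiodic. From any start, its law after $k$ steps is within $2^{-\lfloor k/\tau\rfloor}$ of $\mu^i$ in total variation, where $\tau$ is a positive integer.

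Put $p_*=\log\kappa/\log(1/\gamma)$ and $\alpha=\min\{1,2/p_*\}$, with $\alpha=1$ if $\kappa=1$. Let $\chi$ and $C_P$ be any numbers such that

$$\mu^i(x)\le\chi\mu^j(x),\qquad P^i(s'|x)\le C_P\,\mu^i(s')\qquad\text{for all }i,j,x,s'.$$

Both can be taken finite under these assumptions, although they may be large.

**Definition 4.3 (Threshold norm).** Regard $c\in[0,\infty)^N$ as an array that is constant in $x$. Let $S_cF=\operatorname{sgn}(F)(|F|-c)_+$ entrywise. For $p\ge2$ and $\Gamma\ge1$, set

$$\|F\|_\star=\min_c\big\{\|c\|_p+\Gamma\|S_cF\|_p\big\}.$$

This is a norm, because $|S_{c+c'}(F+F')|\le|S_cF|+|S_{c'}F'|$. Using $|F|\le c+|S_cF|$, and trying $c=0$ and $c=\|F\|_\infty$, we get

$$\|F\|_p\le\|F\|_\star\le\min\{\Gamma\|F\|_p,\|F\|_\infty\}.\tag{1}$$

**Lemma 4.4.** The operator $\mathcal T$, and the evaluation operator of any tuple of policies, is a $\rho$-contraction in $\|\cdot\|_\star$ for each of the following choices:

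- **(a)** any $p\ge2$ with $p>p_*$, together with $\Gamma=1$ and $\rho=\gamma\kappa^{1/p}$;
- **(b)** $p=2$, $\Gamma=\sqrt{C_P\kappa}$ and $\rho=\gamma$.

**Lemma 4.5.** For every array $Z$, $\|\mathrm{Fit}(Z)-Q^*\|_{p,w}\le5d\,\|Z-Q^*\|_{p,w}$.

### 4.1 Main Results

**Theorem 4.6.** Let Assumptions 2.1, 4.1 and 4.2 hold. Take $(p,\Gamma,\rho)$ from Lemma 4.4, let $\zeta\in(0,1/2)$, and set

$$K=1+\tau\Big\lceil\log_2\frac{NT}\zeta\Big\rceil,\quad u=\log\frac{5NT^3}{\zeta},\quad H=\Big\lceil\frac{8000\,d\chi^2\Gamma}{1-\rho}\Big\rceil,\quad \Lambda=u^6H^{4d+8p}.$$

Then PFedQ-Cal uses at most $T$ rounds and $N^d\operatorname{poly}(n,N,T)$ real arithmetic operations. With probability at least $1-2\zeta$,

$$\|\hat Q-Q^*\|_p^p\le\Lambda\,\frac{n+N}{NT}.$$

**Corollary 4.7.** Treat $d,\chi,\kappa,\gamma$ as constants. With probability at least $1-2\zeta$:

- **(a)** Choice (a) with $p=\max\{2,p_*(1+1/u)\}$ gives $\|\hat Q-Q^*\|_2^2=\tilde{\mathcal O}\big((\frac{n+N}{NT})^\alpha\big)$, uniformly in $C_P$.
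- **(b)** If $C_P$ is also a constant, choice (b) gives $\|\hat Q-Q^*\|_2^2=\tilde{\mathcal O}\big(\frac{n+N}{NT}\big)$ for every $\gamma<1$.

In both cases, the greedy policies $\hat\pi$ of $\hat Q$ satisfy

$$\|Q^*-Q^{\hat\pi}\|_p\le\frac{2\Gamma}{1-\rho}\|\hat Q-Q^*\|_p.$$

If $Q^*=\Phi^*\Theta^*$ with $\frac1N\Theta^*\Theta^{*\top}\succeq\sigma I$ and $\sigma>0$, then also

$$\min_{A\in\mathbb R^{d\times d}}\sum_x\bar\mu(x)\|\hat\Phi(x)A-\Phi^*(x)\|^2\le\frac\chi\sigma\|\hat Q-Q^*\|_2^2 .$$

**Remark 4.8.** For $N\le n$, mean squared error $\varepsilon$ takes $T=\tilde{\mathcal O}(nN^{-1}\varepsilon^{-1/\alpha})$ rounds, which is a linear speedup. For policy evaluation, and in case (b), the dependence on accuracy is $\varepsilon^{-1}$, against $\varepsilon^{-3/2}$ in Xiong et al. (2025).

Their Lyapunov function gives the error in $\theta^i$ a vanishing weight, and their bound is stated for $N<T^2$. We count that error in full, so our bound stops improving at $N\approx n$. The next theorem shows that both this saturation and the exponent $\alpha$ are unavoidable in control.

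**Theorem 4.9.** Let $\kappa\ge2$, and let each agent observe $m$ transitions. Suppose that $d\le\min\{n,N\}$, $n\ge2\log_2(2m)$ and $\epsilon_0:=d(n+N)/(Nm)\le1$. Consider two-action instances with at most $n$ state-action pairs that satisfy Assumptions 2.1, 4.1 and 4.2 with $\tau=\chi=1$. Every estimator that sees all the trajectories has, on some such instance,

$$\mathbb E\|\hat Q-Q^*\|_2^2\ge\frac{(1-\gamma)^4}{4096\,\kappa^2\log_2(2m)}\,\epsilon_0^{\alpha}.$$

On some such instance with $C_P=1$, its risk is at least $(1-\gamma)^4\epsilon_0/(4096\kappa)$.

On these instances $m=KT=\tilde{\mathcal O}(T)$. Taking $\zeta=1/(3T)$ and clipping $\hat Q$ to $[0,1]$ turns Corollary 4.7 into a bound in expectation. Both of its rates are therefore optimal in $n$, $N$ and $T$ up to logarithms.

### 4.2 Intuitions and Proof Sketch

A contraction in $L_p$ suggests testing the Bellman residual of a candidate $Q$ against $\psi(Q-Q^*)$. This test is unknown, and it is not of low rank.

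On the entries where $Q-B$ is near a grid point $v$, the test is approximately a function of $Q^*-B$, which has rank at most $2d$. We round the rows of $Q^*-B$ to relative accuracy $\eta$, leaving few distinct rows. Every entrywise function of the rounded array then has low rank. One spectral norm bound on $\sum_tG_t$ thus controls the unknown test, and the choice of $Q_t$ enforces this bound.

Recentering at $B$ makes the squared size of the test proportional to $\delta^p$. Progress therefore continues until $\delta^p\approx\sqrt{\delta^p\epsilon}$, that is, until $\delta^p\approx\epsilon$.

For the lower bound, a reward placed behind $h$ consecutive choices is observed with probability about $\kappa^{-h}$ and is worth $\gamma^h$. Setting $\kappa^{-h}\approx\epsilon_0$ gives squared error $\epsilon_0^{2/p_*}$.

## 5 Application to General Representations

Let $\mathcal F\subseteq[0,1]^{\mathcal X\times[N]}$ be a compact class containing $Q^*$. Let $D$ be the logarithm of the size of a $1/(NT)$-net of $\mathcal F$ in the sup norm. Take $p$ and $\rho$ from Lemma 4.4(a). For $F,F'\in\mathcal F$, put $\phi=\frac{1-\rho}4\psi(F-F')$ and

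$$\ell(F,F')=\frac1{NT}\sum_{t,i}\Big[\phi(x_t^i,i)\Big(F(x_t^i,i)-r_t^i-\gamma\max_aF((s_t'^i,a),i)\Big)-\phi(x_t^i,i)^2\Big].$$

**Theorem 5.1.** Let Assumptions 4.1 and 4.2 hold, with $K$ as in Theorem 4.6. There is an absolute constant $C$ such that, with probability at least $1-2\zeta$, every $\hat Q\in\arg\min_F\max_{F'}\ell(F,F')$ satisfies

$$\|\hat Q-Q^*\|_p^p\le\frac{C(D+p+\log(1/\zeta))}{(1-\rho)^2NT}.$$

For the class of arrays of rank at most $d$, with $p$ as in Corollary 4.7(a), this gives

$$\|\hat Q-Q^*\|_2^2=\tilde{\mathcal O}\Big(\big(\tfrac{d(n+N)}{NT}\big)^\alpha\Big),$$

with constants depending only on $\gamma$ and $\kappa$.

Together with Theorem 4.9, this proves the minimax rate in the abstract. The theorem also covers realizable neural networks that are Lipschitz in $d_\Phi$ shared and $d_\theta$ personal bounded parameters. For these, $D=\tilde{\mathcal O}(d_\Phi+Nd_\theta)$.

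**Limitations and open problems.** The factor $\Lambda$ is large and exponential in $d$ and $p$, so PFedQ-Cal establishes a rate and is not proposed as a practical method. It needs upper bounds on $d,\chi,\kappa,\tau$, and on $C_P$ in case (b). Its server sees value tables, sampled state-action pairs and TD errors, and we claim no formal privacy guarantee. We do not know whether the optimal dependence on $d$ is attainable in polynomial time, and we have not optimized the dependence on $1-\gamma$ or $\tau$.

## A Related Work

**Personalized and multi-task reinforcement learning.** The closest works are those in Table 1. Labbi et al. (2026) obtain personalized TD learning with a linear speedup when heterogeneity is low. Bai et al. (2025) study low-rank multi-task policy evaluation, and Guo and Moothedath (2026) study control with low-rank rewards. Chandak (2025) obtains the rate $1/T$ for nonlinear two-timescale iterations under contraction conditions on the updates, which we do not assume.

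**Learning from realizability alone.** Xie and Jiang (2021) learn a single realizable $Q^*$ by a tournament that enumerates the function class. They use $\kappa$ and the coefficient $C_P$, which goes back to Munos (2003). The pairwise comparison in Section 5, and the idea of quantizing candidate functions, come from their work. Error propagation in $L_p$ is developed by Munos (2007), and Yang et al. (2026) use weighted $L_p$ contraction for large $p$. The tradeoff between discounting and the probability of an action sequence appears in Kearns et al. (1999).

**Calibration and matrix methods.** Choosing forecasts as roots is defensive forecasting (Vovk et al., 2005). Controlling an unknown convex loss through residuals on the forecast's level sets is the idea behind multicalibration and omniprediction (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Van der Laan and Kallus (2025) apply calibration to Bellman targets. Lemma C.2 uses matrix multiplicative weights (Tsuda et al., 2005; Arora and Kale, 2007). Lemma 4.5 is the column selection argument of Chierichetti et al. (2017), and the threshold norm is a $K$-functional from interpolation theory. Our main technical step is Lemma C.3, which builds low-rank tests whose size shrinks with the current error.

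## B Proofs of Lemmas in Section 4

### B.1 Proof of Lemma 4.4

Let $\Delta=F-F'$. For each of the operators considered,

$$|(\mathcal TF-\mathcal TF')(x,i)|\le\gamma\sum_{s'}P^i(s'|x)\max_a|\Delta((s',a),i)|.\tag{2}$$

Also, $\max_ag(a)\le\kappa\sum_a\pi^i(a|s')g(a)$ for every $g\ge0$.

For (a), apply Jensen's inequality to (2) and use stationarity, $\sum_x\mu^i(x)P^i(s'|x)=\mu^i(s')$. This gives $\|\mathcal TF-\mathcal TF'\|_p^p\le\gamma^p\kappa\|\Delta\|_p^p$. When $\Gamma=1$, the two norms agree by (1).

For (b), let $c$ attain $\|\Delta\|_\star$. By Cauchy–Schwarz, the right side of (2) is at most

$$c_i':=\gamma\Big(c_i+\Big[C_P\kappa\sum_{x'}\mu^i(x')|S_c\Delta(x',i)|^2\Big]^{1/2}\Big).$$

Hence $\|\mathcal TF-\mathcal TF'\|_\star\le\|c'\|_2\le\gamma(\|c\|_2+\Gamma\|S_c\Delta\|_2)$. ∎

### B.2 Proof of Lemma 4.5

Let $z_i$ be the $w$-weighted $\ell_p$ norm of $Z^i-Q^{*i}$, increased by an arbitrarily small positive number. Choose a set $I$ of $\operatorname{rank}Q^*$ indices that maximizes the volume spanned by the vectors $Q^{*l}/z_l$, $l\in I$.

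By Cramer's rule, $Q^{*i}=\sum_{l\in I}\theta_{l}^iQ^{*l}$ with $|\theta_l^i|\le z_i/z_l$. Hence $Z^i-\sum_l\theta_l^iZ^l$ has norm at most $(d+1)z_i$. Pad $I$ to size $d$ and let the increase tend to zero. Allowing for the factor $2$ in the regressions,

$$\|\mathrm{Fit}(Z)-Z\|_{p,w}\le2(d+1)\|Z-Q^*\|_{p,w}.$$

The triangle inequality and $2d+3\le5d$ finish the proof. ∎

## C Proofs of Main Results

We use two standard facts.

**Decoupling.** Given the earlier rounds, each kept transition is within $\zeta/(NT)$ of its stationary law in total variation. Their joint law is therefore within $\zeta$ of the product of the stationary laws. In the upper bounds we work under this product law and add $\zeta$ to the failure probability.

**Concentration.** Let $\xi_k\in[-1,1]$ be a finite adapted sequence, let $\mathbb E_k$ condition on the past, and let $\vartheta\in(0,1]$. With probability at least $1-e^{-u}$,

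$$\sum_k\xi_k\le\sum_k\mathbb E_k\xi_k+\vartheta\sum_k\mathbb E_k\xi_k^2+u/\vartheta.\tag{3}$$

Indeed, $e^z\le1+z+z^2$ on $[-1,1]$, so $\exp\sum_k(\vartheta\xi_k-\vartheta\mathbb E_k\xi_k-\vartheta^2\mathbb E_k\xi_k^2)$ has mean at most $1$. Markov's inequality gives (3).

### C.1 Proof of Theorem 4.6

If $\Lambda\epsilon\ge1$, the claim is trivial. Assume $\Lambda\epsilon<1$, so that $T>\Lambda$ and $NT>\Lambda n$.

Every stage has $1/T\le\delta\le2\chi$. There are thus at most $\log_2(4\chi T)\le2u$ stages and at most $\lceil T/2\rceil+2uHJ\le T$ rounds. We also have

$$J\ge\frac T{12uH},\qquad|\mathcal V|\le5uH,\qquad n+N|\mathcal V|\le2NT\le e^u.$$

Each round needs one matrix exponential of order at most $2NT$ and $nN$ piecewise linear root searches. Each stage needs at most $N^{d+1}$ convex regressions in $d$ variables. This gives the running time.

#### C.1.1 Weights and residuals

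**Lemma C.1.** Let $N_t(x)=|\{i:x_t^i=x\}|$. Outside an event of probability $(2n+nT)e^{-u}$, for all $i,x,t$,

$$\mu^i(x)+\frac{2u}{NT}\le w(x)\le3\chi^2\mu^i(x)+\frac{20\chi u}{NT},\tag{4}$$

$$N_t(x)\le2N\bar\mu(x)+u.\tag{5}$$

*Proof.* Let $m_0=N\lceil T/2\rceil$. Apply (3) with $\vartheta=1/2$ to the visit indicators and to their negatives. This gives $|\nu(x)-m_0\bar\mu(x)|\le m_0\bar\mu(x)/2+2u$. Since $\mu^i/\chi\le\bar\mu\le\chi\mu^i$, (4) follows. Applying (3) with $\vartheta=1$ within each round gives (5). ∎

From now on, condition on weights satisfying (4). They obey $\sum_xw(x)\le4\chi^2$. Hence, for all arrays $F$ and thresholds $c$,

$$\|F\|_p\le\|F\|_{p,w},\qquad\|c\|_{p,w}\le2\chi\|c\|_p,\tag{6}$$

$$\|F\|_{p,w}\le2\chi\|F\|_p+(20\chi u\epsilon)^{1/p}\quad\text{if }\|F\|_\infty\le1.\tag{7}$$

**Lemma C.2.** In any backup, outside an event of conditional probability $e^{-u}$, (5) implies

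$$\Big\|\sum_tG_t\Big\|_{\rm op}-\sum_t\operatorname{tr}(X_t\bar G_t)\le6u\sqrt{(n+N)T}.$$

*Proof.* Each column of $G_t$ has at most one nonzero entry. So $G_tG_t^\top$ is diagonal, with entries at most $N_t(x)/w(x)$. It follows that $\mathbb E_tG_tG_t^\top\preceq NI$. Under (5), it also follows that $\|G_t\|_{\rm op}^2\le2N+NT/2\le\lambda^{-2}$.

Take a unit vector $z=(z_i)_{i\in[N]}$ with blocks $z_i\in\mathbb R^{\mathcal V}$. Independence across agents gives

$$\mathbb E_t\|G_tz\|^2\le\sum_x\frac1{w(x)}\Big[\sum_i\mu^i(x)\|z_i\|^2+\Big(\sum_i\mu^i(x)\|z_i\|\Big)^2\Big]\le n+N.$$

The last step uses $\mu^i\le w$ and Cauchy–Schwarz. Thus $\mathbb E_t\bar G_t^2\preceq(n+N)I$.

Apply (3) with $\vartheta=1$ to $\min\{1,\lambda^2\operatorname{tr}(X_t\bar G_t^2)\}$. Under (5) the truncation is inactive, so

$$\sum_t\lambda^2\operatorname{tr}(X_t\bar G_t^2)\le2J\lambda^2(n+N)+u\le2u.$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A,A'$ (Bhatia, 1997). Also $e^{\lambda\bar G_t}\preceq I+\lambda\bar G_t+\lambda^2\bar G_t^2$. Hence, in round $t$, the potential $\log\operatorname{tr}\exp(\lambda\sum_{t'\le t}\bar G_{t'})$ increases by at most

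$$\lambda\operatorname{tr}(X_t\bar G_t)+\lambda^2\operatorname{tr}(X_t\bar G_t^2).$$

The potential starts at no more than $u$ and ends at no less than $\lambda\|\sum_tG_t\|_{\rm op}$. The quantity in the lemma is therefore at most $3u/\lambda$. ∎

#### C.1.2 Drift of one backup

**Lemma C.3.** Suppose a backup starts with $\operatorname{rank}B\le d$, $\delta^p\ge\Lambda\epsilon$ and

$$\|B-Q^*\|_{p,w}\le\delta,\qquad\|Z-Q^*\|_\star\le\delta.\tag{8}$$

Outside an event of conditional probability $2e^{-u}$, (5) implies that its output $Z^+$ satisfies

$$\|Z^+-Q^*\|_\star\le\rho\|Z-Q^*\|_\star+100\Gamma\chi\eta\delta.$$

*Proof.* Put $E=Q^*-B$ and $U=\mathcal TZ-Q^*$. Let $c$ attain $\|U\|_\star$, and put $b=\|S_cU\|_p$. By Lemma 4.4, both $\|c\|_p$ and $b$ are at most $\delta$. Write $q_t=Q_t-B$ and $\Delta_t=Q_t-Q^*=q_t-E$.

By (4) and (8), $\|E\|_\infty\le\delta NT$, so $\|q_t\|_\infty\le1+\delta NT\le2\delta NT$. The grid extends to at least $\pm\delta(e^u-1)$, so its range contains every entry of $q_t$.

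*Step 1: Rounding the rows.* Equip $\mathbb R^N$ with the norm $|z|_p=(\frac1N\sum_i|z_i|^p)^{1/p}$. The rows of $E$ lie in a subspace of dimension at most $2d$. For $0\le j\le\lceil\log_2NT\rceil$, cover the ball of radius $2^j\delta$ in this subspace by balls of radius $\eta2^{j-1}\delta$. By volume comparison, $(1+4H)^{2d}$ balls suffice.

Replace each row by a nearest center, using the least $j$ whose ball contains that row. The row moves by at most $\eta(|E(x,\cdot)|_p+\delta)$. The resulting array $\tilde E$ has at most $2u(5H)^{2d}$ distinct rows. By (6),

$$\|E-\tilde E\|_{p,w}\le3\chi\eta\delta.\tag{9}$$

Put $A=|\tilde E|+c$. Then $\|A\|_{p,w}\le4\chi\delta$.

*Step 2: A test with small nuclear norm.* Define

$$y(x,i,v)=\begin{cases}v+c_i\operatorname{sgn}v&\text{if }A(x,i)\le\eta|v|,\\ v-\tilde E(x,i)&\text{otherwise,}\end{cases}\qquad M^*(x,(i,v))=\psi(S_{c_i}y(x,i,v))-\psi(v).$$

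In both cases, $|y-(v-\tilde E)|\le\eta|v|$. In the first case, $M^*=0$. In the second, $|v|$ and $|S_cy|$ are at most $2HA$. Since $|\psi(z)|\le|z|^{p/2}$, we always have $|M^*|\le2(2HA)^{p/2}$.

Row $x$ of $M^*$ depends on $x$ only through row $x$ of $\tilde E$. So $\operatorname{rank}M^*\le2u(5H)^{2d}$. The squared nuclear norm is at most the rank times the squared Frobenius norm, and hence

$$\|W^{1/2}M^*\|_{\rm nuc}^2\le2u(5H)^{2d}\cdot5uH\cdot4N(8\chi H\delta)^p\le R^2.$$

The matrix $M^*$ is fixed before the backup starts. Define

$$\phi_t(x,i)=\sum_vh_v(q_t(x,i))\,\psi(S_{c_i}y(x,i,v))\in[-1,1].$$

The choice of $Q_t(x,i)$ ensures that $f(Q_t(x,i))\,(Q_t(x,i)-z)\le0$ for every $z\in[0,1]$. All sampled Bellman targets lie in $[0,1]$. Therefore

$$\sum_i\phi_t(x_t^i,i)e_t^i\le\operatorname{tr}\big(G_t^\top W^{1/2}(M^*-M_t)\big)=\operatorname{tr}(G_t^\top W^{1/2}M^*)-R\operatorname{tr}(X_t\bar G_t).$$

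Sum over $t$. By the duality of the nuclear and operator norms and by Lemma C.2,

$$\sum_{t,i}\phi_t(x_t^i,i)e_t^i\le6uR\sqrt{(n+N)T}.\tag{10}$$

*Step 3: The test detects the error.* If $h_v(q_t)>0$, the grid spacing gives $|v-q_t|\le\eta(|q_t|+\delta)$. For such $v$, entrywise,

$$|y-\Delta_t|\le3\eta(|q_t|+\delta)+|E-\tilde E|.\tag{11}$$

By the intermediate value theorem, $\phi_t=\psi(S_cY_t)$ for an array $Y_t$ that also obeys (11). Clip $Y_t$ to $[-1-c,1+c]$. This preserves $\phi_t$, and it preserves (11) because $|\Delta_t|\le1$. Now $|S_cY_t|\le1$ and $|\phi_t|=|S_cY_t|^{p-1}$.

Put $a_t=\|S_cY_t\|_p$ and $g_t=\|Y_t-\Delta_t\|_p$. Then $\|q_t\|_p\le2\delta+a_t+g_t$. By (9) and (11), $g_t\le3\eta(3\delta+a_t+g_t)+3\chi\eta\delta$. Rearranging,

$$g_t\le6\eta a_t+24\chi\eta\delta.\tag{12}$$

Entrywise, $\phi_tY_t=|\phi_t|(|S_cY_t|+c)$ and $\phi_tU\le|\phi_t|(|S_cU|+c)$. Since $Q_t-\mathcal TZ=\Delta_t-U$, Hölder's inequality gives

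$$\langle\phi_t,Q_t-\mathcal TZ\rangle\ge a_t^{p-1}(a_t-b-g_t).\tag{13}$$

Also $\|\phi_t\|_2^2\le a_t^p$, because $2p-2\ge p$.

*Step 4: Concentration.* The arrays $Q_t$ and $\phi_t$ are determined before round $t$. Apply (3) with $\vartheta=\eta$ to the variables $-\phi_t(x_t^i,i)e_t^i$, ordered by $t$ and then by $i$. This gives

$$N\sum_t\big(\langle\phi_t,Q_t-\mathcal TZ\rangle-\eta a_t^p\big)\le\sum_{t,i}\phi_t(x_t^i,i)e_t^i+uH.$$

Let $b'=(b+24\chi\eta\delta)/(1-7\eta)$, so that $b'\le b+62\chi\eta\delta$. Using (10), (12) and (13),

$$\frac{1-7\eta}J\sum_ta_t^{p-1}(a_t-b')\le\frac{6uR\sqrt{(n+N)T}+uH}{NJ}\le84u^3H^{2d+2p+1}\sqrt{\delta^p\epsilon}\le\frac{(\eta\delta)^p}{2p}.$$

The second inequality uses $J\ge T/(12uH)$ and $1/(NT)\le\sqrt{\delta^p\epsilon}$. The third uses $\epsilon\le\delta^p/\Lambda$ and $168p\le H^{p-1}$.

Convexity gives $a^{p-1}(a-b')\ge(a^p-b'^p)/p$ for $a\ge0$. Hence $\frac1J\sum_ta_t^p\le b'^p+(\eta\delta)^p$, and

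$$\frac1J\sum_ta_t\le b+63\chi\eta\delta\le2\delta.$$

The map $F\mapsto\|S_cF\|_p$ is convex and $1$-Lipschitz in $\|\cdot\|_p$. With (12), this gives

$$\|S_c(Z^+-Q^*)\|_p\le\frac1J\sum_t(a_t+g_t)\le b+99\chi\eta\delta.$$

Multiply by $\Gamma$ and add $\|c\|_p$. We obtain $\|Z^+-Q^*\|_\star\le\|U\|_\star+99\Gamma\chi\eta\delta$, and Lemma 4.4 completes the proof. ∎

#### C.1.3 Final step

There are at most $T$ backups. The exceptional events therefore have total probability at most $(2n+nT+2T)e^{-u}\le\zeta$. Outside them, we show that (8) holds at the start of every stage and at termination. Initially it follows from (1) and (6).

Suppose (8) holds at the start of a stage. The choice of $H$ gives

$$100\Gamma\chi\eta\le\frac{1-\rho}{80d\chi},\qquad\rho^H\le\frac1{80d\chi}.$$

By Lemma C.3, each backup preserves (8). After $H$ backups,

$$\|Z-Q^*\|_\star\le\rho^H\delta+\frac\delta{80d\chi}\le\frac\delta{40d\chi}.$$

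Lemma 4.5 and (7) now give

$$\|\mathrm{Fit}(Z)-Q^*\|_{p,w}\le\frac\delta4+5d(20\chi u\epsilon)^{1/p}\le\frac\delta2,$$

because $(20d)^p\,20\chi u\le\Lambda$. So (8) holds with $\delta/2$.

At termination $\delta^p<\Lambda\epsilon$, and $\|B-Q^*\|_p\le\delta$ by (6). Adding the decoupling error $\zeta$ proves the theorem. ∎

### C.2 Proof of Corollary 4.7

We may assume $\epsilon\le1$. Part (b) is Theorem 4.6 with $p=2$.

In part (a), $\rho=\gamma^{1-p_*/p}\le\gamma^{1/(u+1)}$, so $1-\rho\ge(1-\gamma)/(u+1)$. Thus $\Lambda$ is at most polynomial in $u$. Also $2/p\ge\alpha-1/u$ and $\epsilon\ge e^{-u}$, so $\epsilon^{2/p}\le e\,\epsilon^\alpha$. The claim follows from $\|\cdot\|_2\le\|\cdot\|_p$.

For the policies, $\mathcal T\hat Q=\mathcal T^{\hat\pi}\hat Q$ and Lemma 4.4 give

$$\|Q^*-Q^{\hat\pi}\|_\star\le\rho\|Q^*-\hat Q\|_\star+\rho\|\hat Q-Q^{\hat\pi}\|_\star\le2\rho\|\hat Q-Q^*\|_\star+\rho\|Q^*-Q^{\hat\pi}\|_\star.$$

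Rearrange and use (1).

For the representation, take $A=\hat\Theta(\Theta^*)^\dagger$. Then $\hat\Phi A-\Phi^*=(\hat Q-Q^*)(\Theta^*)^\dagger$. The bound follows from $\|(\Theta^*)^\dagger\|_{\rm op}^2\le1/(N\sigma)$ and $\bar\mu\le\chi\mu^i$. ∎

### C.3 Proof of Theorem 4.9

We use Assouad's method. Fix an integer $h\ge0$ with $\kappa^h\epsilon_0\le1$. Since $\epsilon_0\ge1/m$, we have $h+1\le\log_2(2m)\le n/2$. Put

$$k=\Big\lfloor\frac n{2(h+1)}\Big\rfloor\ge\frac n{4(h+1)},\qquad\beta=(1-\gamma)\sqrt{\frac{\kappa^h\epsilon_0}{128(h+1)}}.$$

**Environments.** The states are the pairs $(j,l)$ with $j\in[k]$ and $0\le l\le h$. There are two actions.

- *Reset* moves to $(j',0)$ with $j'$ uniform.
- *Advance* moves from $(j,l)$ to $(j,l+1)$ if $l<h$. At $l=h$ it moves as reset does, and pays agent $i$ the reward $(1-\gamma)\operatorname{Bernoulli}(1/2+\beta\omega_{ji})$, where $\omega_{ji}\in\{0,1\}$.

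All other rewards are zero. Every agent advances with probability $1/\kappa$ and starts in the stationary distribution.

Resets have probability at least $1/2$, so $\tau=1$. The dynamics are common to all agents, so $\chi=1$. If $h=0$, then $C_P=1$. The stationary distribution satisfies

$$\mu(j,l)=\kappa^{-l}\mu(j,0),\qquad\frac1{2k}\le\mu(j,0)\le\frac1k.$$

**Optimal values.** Let $r_{ji}$ be the mean terminal reward, and let $\bar r_i$ be its average over $j$. The policy that always advances has values

$$V^i(j,l)=\gamma^{h-l}(r_{ji}+\gamma\bar V_i),\qquad\text{where }\bar V_i=\gamma^h(\bar r_i+\gamma\bar V_i).$$

Since $\beta\le(1-\gamma)/2$, we have $r_{ji}\ge\gamma\bar r_i$. The value $\gamma\bar V_i$ of resetting is therefore at most $V^i(j,l)$, and this policy is optimal. So $Q^{*i}$ is the image of $(r_{ji})_j$ under a linear map common to all agents. Moreover,

$$Q^{*i}((j,0),\text{advance})-\gamma^hQ^{*i}((j,0),\text{reset})=\gamma^hr_{ji}.$$

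Define $\hat r_{ji}$ from $\hat Q$ by the same formula. Both state-action pairs in it have mass at least $1/(2k\kappa)$. Hence

$$\|\hat Q-Q^*\|_2^2\ge\frac{\gamma^{2h}}{4\kappa kN}\sum_{j,i}(\hat r_{ji}-r_{ji})^2.\tag{14}$$

**Prior.** Partition $[k]\times[N]$ into cells in one of two ways.

- Split the agents into $d$ nearly equal groups. A cell is one index $j$ times one group.
- Split $[k]$ into $\min\{d,k\}$ nearly equal groups. A cell is one group times one agent.

Choose the partition with more cells. It has $L\ge d(n+N)/(8(h+1))$ cells, each of size at most $2kN/L$. Let $\omega$ be constant on cells, with independent uniform bits. The matrix $(r_{ji})$ has at most $d$ distinct columns or at most $d$ distinct rows, so $\operatorname{rank}Q^*\le d$.

**Testing.** The expected number of terminal rewards observed in one cell is at most

$$\frac{2mN\kappa^{-h}}L\le\frac{16(h+1)}{\kappa^h\epsilon_0}.$$

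Compare the values $1$ and $0$ of that cell's bit, with the other bits fixed. Each observation contributes at most $4\beta^2$ to the Kullback–Leibler divergence. The total is at most $1/2$, so Pinsker's inequality bounds the total variation distance by $1/2$.

The two possible values of $r_{ji}$ differ by $(1-\gamma)\beta$. The squared distances from any number to these values sum to at least $(1-\gamma)^2\beta^2/2$. The Bayes risk of each $\hat r_{ji}$ is therefore at least $(1-\gamma)^2\beta^2/8$. By (14), some $\omega$ has

$$\mathbb E\|\hat Q-Q^*\|_2^2\ge\frac{(1-\gamma)^4\,\gamma^{2h}\kappa^h\epsilon_0}{4096\,\kappa(h+1)}.$$

Taking $h=0$ proves the second claim, and also the first when $\alpha=1$. Otherwise take $h=\lfloor\log_\kappa(1/\epsilon_0)\rfloor$. Then $\kappa^h\epsilon_0\ge1/\kappa$ and $\gamma^{2h}=\kappa^{-2h/p_*}\ge\epsilon_0^\alpha$. ∎

### C.4 Proof of Theorem 5.1

Under the product law, $\mathbb E\ell(F,F')=\langle\phi,F-\mathcal TF\rangle-\|\phi\|_2^2$. Each summand of $\ell$ has absolute value at most $2|\phi|$.

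Apply (3) to plus and minus half of these summands, with $\vartheta=1/2$ and with $2D+\log(2/\zeta)$ in place of $u$. Take a union bound over pairs in the net. The summands and $\phi^2$ are $\mathcal O(p)$-Lipschitz in $(F,F')$ for the sup norm. So with probability at least $1-\zeta$, for all $F,F'\in\mathcal F$,

$$|\ell(F,F')-\mathbb E\ell(F,F')|\le\|\phi\|_2^2+\mathcal E,\qquad\mathcal E=\frac{C'(D+p+\log(1/\zeta))}{NT},$$

where $C'$ is an absolute constant.

Since $\mathcal TQ^*=Q^*$, we get $\max_{F'}\ell(Q^*,F')\le\mathcal E$. Hence $\ell(\hat Q,Q^*)\le\mathcal E$.

Put $\Delta=\hat Q-Q^*$. Hölder's inequality and Lemma 4.4(a) give

$$\langle\psi(\Delta),\hat Q-\mathcal T\hat Q\rangle\ge(1-\rho)\|\Delta\|_p^p.$$

Also $\|\psi(\Delta)\|_2^2\le\|\Delta\|_p^p$. For $\phi=\frac{1-\rho}4\psi(\Delta)$, we conclude that

$$2\mathcal E\ge\langle\phi,\hat Q-\mathcal T\hat Q\rangle-2\|\phi\|_2^2\ge\frac{(1-\rho)^2}8\|\Delta\|_p^p.$$

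This proves the first bound.

Finally, consider an array of rank at most $d$ with entries in $[0,1]$. Choosing columns of maximal volume factors it as $\Phi\Theta$, with all entries of both factors in $[-1,1]$. Rounding these entries gives $D=\mathcal O(d(n+N)\log(2dNT))$. The calculation in Appendix C.2, with $d\epsilon$ in place of $\epsilon$, gives the second bound. ∎
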